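# The optimal rate of Gaussian approximation of the tail empirical process for absolutely regular sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tail empirical process of a stationary sequence with continuous marginal distribution is coupled to a Gaussian process with uniform error $O_P(k^{1/p-1/2})$, where $k$ is the expected number of exceedances. The assumptions are (i) a moment bound of order $p>2$ on the number of exceedances in a block, and (ii) the absolute regularity condition under which Rootzén (2009) obtained weak convergence. Neither a domain of attraction condition nor convergence of covariances is needed. For every $p>2$ the rate is the best possible under these assumptions. If the mixing coefficient at the block separation is $O(n^{-3})$, the Gaussian process can be given the covariance of the tail empirical process itself. Versions for weighted norms, under a moment bound at all levels, and for random levels are also given.

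*MSC:* primary 60G70; secondary 60F17; 62G32

*Keywords:* Extremes; Clustering of extremes; Gaussian coupling; Absolute regularity; Regeneration

## 1. Introduction

Normal approximations in Peaks over Thresholds statistics rest on the convergence of the tail empirical process to a Gaussian limit. Only a small part of the sample is used, so one wants to know how the approximation error depends on the number of exceedances. This paper determines the worst-case order of that error when extremes come in clusters whose sizes satisfy a moment bound.

Let $\{\xi_i\}_{i=-\infty}^\infty$ be stationary with continuous marginal d.f. $F$, and write $\bar F=1-F$. For levels $u_n$ and norming constants $\sigma_n>0$, put $v_n=\bar F(u_n)$ and $k_n=nv_n$. The tail function and the tail empirical process are

$$T_n(x)=\frac{\bar F(u_n+x\sigma_n)}{v_n},\qquad e_n(x)=\sqrt{k_n}\Big(\frac1{k_n}\sum_{i=1}^n1_{\{\xi_i>u_n+x\sigma_n\}}-T_n(x)\Big),\qquad x\ge0 .$$

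The main theorem of Rootzén [21, Theorem 2.1] states that $e_n$ converges weakly to a continuous Gaussian process. It assumes a $p$-th moment bound on cluster sizes, a β-mixing condition, a Generalized Pareto limit for $T_n$, and convergence of the covariances within a block.

We show that for $p>2$ the first two assumptions alone give Gaussian processes $G_n$ with

$$\sup_{x\ge0}|e_n(x)-G_n(x)|=O_P(k_n^{1/p-1/2}). \tag{1.1}$$

No power or logarithm is lost, and the block lengths do not enter the rate. For each $p>2$ we exhibit a sequence which satisfies all the assumptions of [21] and for which no Gaussian processes achieve (1.1) with $o_P$ in place of $O_P$. The couplings are constructed separately for each $n$. We do not treat the strong mixing case, Theorem 2.2 of [21].

Two things stand in the way of (1.1). First, the usual blocks method throws away the small blocks, and their contribution can be far larger than the right hand side of (1.1). We instead cut the sample at long stretches without exceedances, where nothing has to be thrown away. Second, a cluster contributes to many levels at once, so the conditional independence behind the dyadic construction of Komlós, Major and Tusnády [12] is not available. We replace that construction by an inequality of Sakhanenko's type [22] for sums of random measures.

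For independent observations the error is $O_P(\log k_n/\sqrt{k_n})$; see [17], and [5,16] for weighted and almost sure results. For dependent observations, Drees [7] obtained weighted approximations, Drees and Rootzén [8] relaxed the conditions of [21] and treated general cluster functionals, and Kulik, Soulier and Wintenberger [13] gave conditions for Markov chains. These papers establish convergence, and we know of no earlier rate for the tail empirical process under general mixing conditions.

For the ordinary empirical process of a β-mixing sequence, Dedecker, Merlevède and Rio [6] reach the order $n^{1/p-1/2}$, up to logarithms, for $2<p\le3$. General couplings for empirical processes, as in [3,4], use bounds which deteriorate as a power of the number of grid points. Optimal rates for dependent partial sums of fixed dimension are found in [1,15,18]. These papers also deal with a random number of cycles, and Li and Wu [15] use a transport bound which is independent of the dimension.

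Several ideas in the proofs come from earlier work. Replacing one summand at a time, with the accumulated Gaussian part as smoothing, is Zhai's method [23] for the Euclidean Wasserstein distance. Bounding transport along the Ornstein–Uhlenbeck flow goes back to Otto and Villani [19]. Lemma 6.3 uses the induction of the Lovász local lemma [9] and the duplicated variables of statistical mechanics [10].

The results are stated in Section 2 and carried over to random levels in Section 3. Section 4 discusses conditions and examples. Section 5 states the inequalities for independent summands, and Section 6 contains the proofs. Section 7 lists open questions, and the Appendix proves optimality.

## 2. Gaussian approximation of the tail empirical process

Put $\zeta_i=(\xi_i-u_n)_+/\sigma_n$ and $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Let $\beta_n(\ell)$ be the maximum over $j$ of the distance $d_{TV}$ between the law of

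$$\big((\zeta_i)_{1\le i\le j},\ (\zeta_i)_{j+\ell<i\le n}\big)$$

and the product of its two marginals. This is the mixing coefficient of [21]. The lengths $r_n$ and $\ell_n$ of the big and small blocks are positive integers, and we assume throughout that

$$v_n\to0,\qquad k_n\to\infty,\qquad \ell_n=o(r_n),\qquad r_n=o(n),\qquad r_nv_n=O(1). \tag{2.1}$$

Write

$$N_n(x)=\sum_{i=1}^{r_n}1_{\{\zeta_i>x\}},\qquad N_n=N_n(0),\qquad \rho_n(x,y)=\frac{\operatorname{Cov}(N_n(x),N_n(y))}{r_nv_n}.$$

The conditions are

**C1** $\quad EN_n^p=O(r_nv_n)$, for some $p\ge2$,

**C2** $\quad \beta_n(\ell_n)\,n/r_n\to0$.

By Jensen's inequality, C1 implies the last requirement in (2.1). We also use a more flexible form of C1. With $\psi(x)=\min(x^2,x^p)$, it reads

**B** $\quad (n/r_n)\,E\psi(N_n/b_n)=O(1)$, for some $p>2$ and constants $b_n>0$.

If C1 holds with $p>2$, then B holds with $b_n=k_n^{1/p}$. All Gaussian processes below are defined on an extension of the probability space.

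**Theorem 2.1.** *Suppose C2 and B hold. Then there are continuous centered Gaussian processes $G_n$ such that*

$$\sup_{x\ge0}|e_n(x)-G_n(x)|=O_P(b_n/\sqrt{k_n}). \tag{2.2}$$

*In particular, (1.1) holds under C2 and C1 with $p>2$.*

The covariance of $G_n$ in this theorem is that of a regeneration cycle constructed in the proof. The next result gives two explicit choices.

**Theorem 2.2.** *Suppose C2 and B hold.*

(i) *If $\beta_n(\ell_n)=O(n^{-3})$, then (2.2) holds with $G_n$ having the same covariance function as $e_n$.*

(ii) *Without further assumptions, there are continuous centered Gaussian processes $G_n$ with covariance function $\rho_n$ such that*

$$\sup_{x\ge0}|e_n(x)-G_n(x)|=O_P\Big(\frac{b_n}{\sqrt{k_n}}+\Big(\frac{\ell_n}{r_n}\cdot\frac{EN_n^2}{r_nv_n}\Big)^{1/2}\Big).$$

The rate (1.1) cannot be improved, whatever Gaussian processes are used.

**Theorem 2.3.** *For every $p>2$ there are a stationary sequence, levels and block lengths which satisfy C1 with this $p$, C2, and all the assumptions of Theorem 2.1 of [21], and for which no Gaussian processes $G_n$ satisfy*

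$$\sup_{x\ge0}|e_n(x)-G_n(x)|=o_P(k_n^{1/p-1/2}).$$

If the moment bound holds at all levels, a weight can be added at no cost in the rate.

**Theorem 2.4.** *Suppose C2 holds, and that $EN_n(x)^p\le c\,r_nv_nT_n(x)$ for some $p>2$ and $c>0$ and all $n$ and $x\ge0$. Let $0\le a<1/p$. Then there are continuous centered Gaussian processes $G_n$ such that*

$$\sup_{x:\,T_n(x)>0}\frac{|e_n(x)-G_n(x)|}{T_n(x)^a}=O_P(k_n^{1/p-1/2}).$$

The remaining case of [21] is $p=2$.

**Corollary 2.5.** *Suppose C2 holds and C1 holds with $p=2$.*

(i) *If $r_n=O(k_n^\nu)$ with $0<\nu<1/2$, then for each $\epsilon>0$ the error in (2.2) can be made $O_P(k_n^{\nu+\epsilon-1/2})$.*

(ii) *Centered Gaussian processes $G_n$ with covariance $\rho_n$ and $\sup_x|e_n(x)-G_n(x)|\to0$ in probability exist if and only if*

$$E\big(N_n^2\,1_{\{N_n>\epsilon\sqrt{k_n}\}}\big)=o(r_nv_n)\quad\text{for all }\epsilon>0. \tag{2.3}$$

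## 3. Random levels

Let $\hat u_n=u_n+\hat x_n\sigma_n$ be a level chosen from the data, for instance an order statistic. Let $\hat k_n$ be the number of its exceedances among $\xi_1,\dots,\xi_n$, and put

$$\hat T_n(x)=\frac1{\hat k_n}\sum_{i=1}^n1_{\{\xi_i>\hat u_n+x\sigma_n\}},\qquad T_n^*(x)=\frac{\bar F(\hat u_n+x\sigma_n)}{\bar F(\hat u_n)}.$$

**Theorem 3.1.** *Suppose that C2 and B hold, that $P(\hat u_n\ge u_n)\to1$, and that $k_n/\hat k_n=O_P(1)$. Then, with $G_n$ from Theorem 2.1,*

$$\sqrt{\hat k_n}\big(\hat T_n(x)-T_n^*(x)\big)=\sqrt{k_n/\hat k_n}\,\big(G_n(\hat x_n+x)-T_n^*(x)G_n(\hat x_n)\big)+O_P(b_n/\sqrt{k_n}),$$

*uniformly in $x\ge0$.*

Unlike the corresponding result in [21], this needs no differentiability of $F$. The Gaussian process is, however, evaluated at the random point $\hat x_n$.

## 4. Comments on the conditions, and examples

(i) *Relation to [21].* The cluster condition there bounds the $p$-th moment of $N_n(x)-N_n(y)$ given that this count is non-zero. It therefore implies

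$$E(N_n(x)-N_n(y))^p\le c\,r_nv_n\,(T_n(x)-T_n(y)),\qquad x<y. \tag{4.1}$$

Our C1 is the single case $x=0$, $y=\infty$. In [21] the condition is displayed for bounded intervals, but it is applied to the whole count above a level when the Lindeberg condition is checked, and we read it in that way. If (4.1) is assumed only for one interval $(0,\theta]$, then Proposition 6.4, with $h_n$ a multiple of $1_{(0,\theta]}$, gives the rate (1.1) for $e_n(x)-e_n(\theta)$, $0\le x\le\theta$.

To recover the weak convergence in [21], note that its assumptions imply (2.3), so that Corollary 2.5(ii) applies. The counts are integers, so (4.1) gives $E(G_n(x)-G_n(y))^2\le c|T_n(x)-T_n(y)|$ on compact subsets of the index interval. If $T_n$ tends to a Generalized Pareto tail, the $G_n$ are thus tight with continuous limits, and they converge when $\rho_n$ does. The sufficiency of (2.3) is close to what the entropy methods of [8,13] give. The main new point of the present results is the rate.

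(ii) *The meaning of $b_n$.* Suppose $P(N_n>y)\le c\,r_nv_n\,y^{-a}$ for all $y>0$, with $a>2$. Integration shows that B holds with $b_n=k_n^{1/a}$ and any $p>a$. This is the order of the largest of $k_n$ independent cluster sizes with tail $y^{-a}$. On the scale of counts, the error is then no larger than the largest cluster which the tail bound allows.

(iii) *Examples.*

- *Finitely dependent sequences.* Take $\ell_n$ equal to the range of dependence and $r_n=\lfloor1/v_n\rfloor$. Rosenthal's inequality on residue classes gives C1 for all $p$. The error is $O_P(k_n^{\epsilon-1/2})$ for any $\epsilon>0$, with the covariance of $e_n$, whenever $v_n\to0$ and $k_n\to\infty$.
- *Geometrically β-mixing sequences.* Suppose $k_n\to\infty$ and $v_n\log^2n=O(1)$. Take $\ell_n=\lceil C\log n\rceil$ with $C$ large, and $r_n=\lceil\log^2n\rceil$. Since $N_n^p\le r_n^{p-1}N_n$, condition B holds with $b_n=r_nk_n^{1/p}$ for every $p>2$. The error is $O_P(k_n^{\epsilon-1/2}\log^2n)$ for any $\epsilon>0$, with the covariance of $e_n$. No assumption on clusters or on the shape of the tail is needed.

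## 5. Independent summands

For a finite signed measure $\mu$ on $(0,\infty)$, write $\mu(x)=\mu((x,\infty))$ and $\|\mu\|=\sup_{x\ge0}|\mu(x)|$. Let $|\mu|$ be its variation measure and $|\mu|_1$ the total mass of $|\mu|$. A vector $y\in\mathbb R^d$ is regarded as a measure on $d$ ordered points, so that

$$\|y\|=\max_i|y_i+\dots+y_d|,\qquad |y|_1=\sum_i|y_i|.$$

We write $|y|_2$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. If $X$ is a random vector or measure, $G_X$ denotes a centered Gaussian vector or process with the same covariance. Finally, $W(U,V)$ is the infimum of $E\|U-V\|$ over all couplings.

The constants in the next two theorems depend neither on $d$ nor on the covariance.

**Theorem 5.1.** *Let $X,X_1,\dots,X_m$ be i.i.d. in $\mathbb R^d$, let $L=|X|_1$, and let $p>2$. If $mE\psi(L)\le1$, then*

$$W\Big(\sum_{j=1}^m(X_j-EX),\ \sqrt m\,G_X\Big)\le C_p .$$

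*By scaling, the left hand side is always at most $C_pm^{1/p}\|L\|_p$.*

The second theorem allows a random number of summands. Let $(X,D),(X_1,D_1),\dots$ be i.i.d., with $X\in\mathbb R^d$ centered and $D\in\{1,\dots,H\}$. Put $\bar D=ED$ and

$$J(t)=\min\{j\ge0:D_1+\dots+D_j\ge t\},\qquad V(t)=\sum_{j\le J(t)}X_j .$$

**Theorem 5.2.** *For $p>2$ and integers $t\ge0$, with $L=|X|_1$,*

$$W\big(V(t),\sqrt{t/\bar D}\,G_X\big)\le C_p(t/\bar D)^{1/p}\|L\|_p+CH\log(t+2)\|L\|_2 .$$

## 6. Proofs

We first prove the results of Section 5. The letter $C$ stands for constants which may depend on $p$ and on the constants in the assumptions. We use Rosenthal's inequality [20] in the form

$$E\Big(\sum Z_j\Big)^q\le C_q\Big(\sum EZ_j^q+\Big(\sum EZ_j\Big)^q\Big),\qquad q\ge2,$$

for independent $Z_j\ge0$. The standard facts on Gaussian vectors which we use are in [11,14].

**Lemma 6.1.** (i) *If $X$ is a random signed measure and $L=|X|_1\in L^2$, then $E\|G_X\|\le C\|L\|_2$. If $E|X|$ has no atoms, then $G_X$ has a version which is continuous on $[0,\infty]$ and vanishes at $\infty$.*

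(ii) *For independent random signed measures, $E\|\sum_j(X_j-EX_j)\|\le C(\sum_jE|X_j|_1^2)^{1/2}$.*

**Proof.** The measure $\omega=E(L|X|)$ has mass $EL^2$, and $\operatorname{Var}X(I)\le\omega(I)$ for every interval $I$. So the increments of $G_X$ have variances no larger than those of a Brownian motion run in the time $\omega(x)$. The Sudakov–Fernique inequality and Kolmogorov's criterion give (i).

For (ii), symmetrize with Gaussian multipliers. Then make the same comparison conditionally on the $X_j$, with $\omega=\sum_j|X_j|_1|X_j|$. □

**Lemma 6.2.** *Let $q\ge4$ and $\|y\|_*=(\sum w_i|y_i|^q)^{1/q}$, where $w_i>0$ and $\sum w_i\le1$. Define $W_*$ from this norm. If $Y,Y_1,\dots,Y_m$ are i.i.d. centered vectors with $|Y|_2\le1$ and $mE|Y|_2^q\le1$, then*

$$W_*\Big(\sum_jY_j,\sqrt m\,G_Y\Big)\le Cq^3 .$$

**Proof.** Let $\Sigma=\operatorname{Cov}Y$, $\tau=8eq$ and $a=1/(q-2)$. Adding an independent $N(0,\tau I)$ vector to both sides changes $W_*$ by at most $2\sqrt{\tau q}$. We then replace the summands by copies of $G_Y$, one at a time.

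Adding the same independent vector to both arguments does not increase $W_*$, and $\sum_{j\le m}j^{a-1}\le m^a/a$. It is therefore enough to prove that, for $1\le j\le m$,

$$W_*(Z+Y,Z+G_Y)\le8eq^2j^{a-1}m^{-a}, \tag{6.1}$$

where $Z$ is independent of $Y$ and $G_Y$ and is $N(0,\Gamma)$ with $\Gamma=\tau I+(j-1)\Sigma$.

Write $Z=\Gamma^{1/2}g$ with $g$ standard normal. For $s\ge0$ put

$$M_s=\exp(-s\Gamma^{-1}),\qquad A_s=\Gamma^{-1}M_s,\qquad B_s=\Gamma^{-1/2}M_s,\qquad u=\tau+s.$$

These matrices commute with $\Sigma$. We have $\Gamma\succeq\tau I$, and $\Gamma\succeq j\Sigma$ because $\Sigma\preceq I$. Since $\gamma^{-1}e^{-s/\gamma}\le(\gamma+s)^{-1}$,

$$A_s\preceq I/u,\qquad B_s^2\preceq I/u,\qquad A_s\Sigma A_s\preceq I/(ju),\qquad B_s\Sigma B_s\preceq I/j. \tag{6.2}$$

Let $\phi$ be smooth and 1-Lipschitz for $\|\cdot\|_*$, and put $\mathcal E(y)=\exp(\langle y,g\rangle-|y|_2^2/2)$. Differentiating $E\phi(Z+M_sy)$ in $s$ and using the Cameron–Martin formula gives

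$$E\phi(Z+y)-E\phi(Z)=\int_0^\infty E\big[\langle\nabla\phi(Z),A_sy\rangle\,\mathcal E(B_sy)\big]\,ds .$$

For $\tilde Y=Y$ or $\tilde Y=G_Y$, define the function of $g$

$$F_s^{\tilde Y}=E\big[A_s\tilde Y\,\big(\mathcal E(B_s\tilde Y)-1-\langle B_s\tilde Y,g\rangle\big)\,\big|\,g\big].$$

The two subtracted terms have the same conditional mean for $Y$ and for $G_Y$. Kantorovich duality therefore gives

$$W_*(Z+Y,Z+G_Y)\le\int_0^\infty\big(E\|F_s^Y\|_*+E\|F_s^{G_Y}\|_*\big)\,ds, \tag{6.3}$$

and $E\|F\|_*\le\max_i\|F_i\|_q$ for any random vector $F$.

Fix a coordinate $i$, and put $U=(A_s\tilde Y)_i$ and $V=B_s\tilde Y$. The Wiener chaos expansion of $(F_s^{\tilde Y})_i$ has components of orders $h\ge2$ only. The component of order $h$ has $L^2$ norm $|E(UV^{\otimes h})|_2/\sqrt{h!}$, and by hypercontractivity its $L^q$ norm is at most $q^{h/2}$ times this.

As $EVV^\top\preceq I/j$, we have $|E(RV)|_2^2\le ER^2/j$ for every scalar random variable $R$. Apply this to each entry $R$ of $UV^{\otimes(h-1)}$ and sum. By (6.2) the result is

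$$|E(UV^{\otimes h})|_2\le j^{-1/2}u^{-(h-1)/2}\,\big\|U|\tilde Y|_2^{h-1}\big\|_2. \tag{6.4}$$

Put $\theta=(j/(mu))^a$, so that $u^{-2}\theta^{4-q}/m=\theta^2/(ju)$. We claim that

$$\big\|U|\tilde Y|_2^{h-1}\big\|_2\le(2h)^{h/2}\,\theta/\sqrt{ju}. \tag{6.5}$$

By (6.2), $EU^2\le1/(ju)$ and $|U|\le|\tilde Y|_2/u$. If $\tilde Y=Y$, use $|Y|_2\le1$ and split at $|Y|_2=\theta$. This gives

$$EU^2|Y|_2^{2(h-1)}\le\theta^2EU^2+u^{-2}\theta^{4-q}E|Y|_2^q\le2\theta^2/(ju).$$

If $\tilde Y=G_Y$, put $\sigma^2=E|Y|_2^2\le1$. Hölder's inequality and Gaussian moment bounds show that the left hand side of (6.5) is at most $(2h)^{h/2}\|U\|_2\,\sigma$. When $\sigma\le\theta$ this gives (6.5) at once. When $\sigma>\theta$ we have

$$\sigma^2EU^2\le u^{-2}\sigma^4\le u^{-2}\theta^{4-q}\sigma^q\le\theta^2/(ju).$$

This proves (6.5).

From (6.4), (6.5), $h^h\le e^hh!$ and $2eq/u\le1/4$ we get

$$\big\|(F_s^{\tilde Y})_i\big\|_q\le\frac\theta j\sum_{h\ge2}\Big(\frac{2eq}u\Big)^{h/2}\le4eq\,j^{a-1}m^{-a}u^{-1-a}.$$

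Since $\int_\tau^\infty u^{-1-a}du\le q$, inserting this in (6.3) gives (6.1). □

**Proof of Theorem 5.1.** Suppose $X=X'+X''$, and let $(G_{X'},G_{X''})$ be jointly Gaussian with the covariance of $(X',X'')$. The distance to be bounded is then at most the corresponding distance for $X'$, plus

$$E\Big\|\sum_j(X_j''-EX'')\Big\|+\sqrt m\,E\|G_{X''}\|. \tag{6.6}$$

Put $\lambda_l=2^{-l/(2p)}$ and $q=16p$, and choose $l_0\ge1$ with $m\lambda_{l_0}\le1$. By Lemma 6.1, (6.6) is at most $C$ when $X''=X1_{\{L>1\text{ or }L\le\lambda_{l_0}\}}$. So we may assume that $L\in\{0\}\cup(\lambda_{l_0},1]$ and $mEL^p\le1$.

The numbers $mE(L^{p-1}|X^i|)$, where $X^i$ are the coordinates of $X$, have sum at most one. Place consecutive intervals of these lengths in $(0,1]$, and spread the mass $X^i$ uniformly over the $i$-th interval. This preserves $\|\cdot\|$ and $|\cdot|_1$. It turns $X$ into a random signed measure on $(0,1]$ such that, for all intervals $I$,

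$$mE\big(L^{p-1}|X|(I)\big)\le|I|. \tag{6.7}$$

Let $\mathcal D_l$ be the partition of $(0,1]$ into dyadic intervals of length $2^{-l}$. Let $P_l\mu$ spread the mass $\mu(I)$ uniformly over each $I\in\mathcal D_l$, and put $P_{-1}=0$. Then

$$\|\mu-P_l\mu\|\le2\max_{I\in\mathcal D_l}\|\mu|_I\|,\qquad \|(P_l-P_{l-1})\mu\|\le\max_{I\in\mathcal D_l}|\mu(I)|. \tag{6.8}$$

With $X^{(l)}=X1_{\{\lambda_{l+1}<L\le\lambda_l\}}$, take

$$X'=\sum_{l<l_0}P_lX^{(l)}=\sum_{l<l_0}(P_l-P_{l-1})X\,1_{\{L\le\lambda_l\}},\qquad X''=\sum_{l<l_0}(X^{(l)}-P_lX^{(l)}).$$

Thus large summands are kept only at coarse resolution.

We first bound (6.6) for this $X''$. For $I\in\mathcal D_l$, (6.7) gives

$$mE|X^{(l)}|(I)\le\lambda_{l+1}^{1-p}2^{-l}\le2^{1-l/2}.$$

Moreover, $\sum_ImE(|X^{(l)}|(I))^q\le\lambda_l^{q-p}$. Bounding a maximum by an $\ell^q$ sum and using Rosenthal's inequality,

$$E\max_{I\in\mathcal D_l}\sum_j|X_j^{(l)}|(I)\le C\big(\lambda_l^{1-p/q}+2^{l/q-l/2}\big).$$

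Next, Lemma 6.1(i) and $|X^{(l)}|(I)\le1$ give $\sqrt m\,E\|G_{X^{(l)}}|_I\|\le C2^{-l/4}$. The moments of the norm of a Gaussian vector are all comparable, so the same bound holds in $L^q$. The maximum over $I\in\mathcal D_l$ therefore has mean at most $C2^{l/q-l/4}$. All these bounds are summable in $l$, so by (6.8) the quantity (6.6) is at most $C$.

It remains to treat $X'$. Define a vector $Y$ by

$$Y_{l,I}=\lambda_l^{-1/2}X(I)\,1_{\{L\le\lambda_l\}},\qquad l<l_0,\ I\in\mathcal D_l,$$

and give the coordinate $(l,I)$ the weight $4^{-l}/2$. Then $X'=\mathcal TY$ for a linear map $\mathcal T$ which, by (6.8), satisfies

$$\|\mathcal Ty\|\le\sum_l\lambda_l^{1/2}\max_I|y_{l,I}|\le\sum_l\lambda_l^{1/2}(2\cdot4^l)^{1/q}\|y\|_*\le C\|y\|_* .$$

Also $|Y|_2^2\le L^2\sum_{l:\lambda_l\ge L}\lambda_l^{-1}\le CL$. Hence $|Y|_2\le C$ and $mE|Y|_2^q\le C$. Lemma 6.2, applied to a constant multiple of $Y-EY$, completes the proof. □

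**Proof of Theorem 5.2.** Denote the distance by $\Delta(t)$. If $t\le4H$, then $J(t)\le4H$, and Lemma 6.1 gives $\Delta(t)\le CH\|L\|_2$.

Let $t>4H$ and $j=\lfloor t/(2\bar D)\rfloor$, so that $t/4\le j\bar D\le t/2$. Put

$$S_j=X_1+\dots+X_j,\qquad \tau=D_1+\dots+D_j,\qquad t'=(t-\tau)_+,\qquad t_0=t-j\bar D.$$

Then $E|\tau-j\bar D|\le H\sqrt j$. Define $V'$ like $V$, from the pairs with index above $j$, and let $G'$ be an independent copy of $G_X$. We make four replacements.

1. Replace $V(t)$ by $S_j+V'(t')$. The two agree unless $J(t)<j$, an event of probability at most $P(\tau\ge t)\le H/\sqrt j$. On this event the difference is $\sum_{J(t)<i\le j}X_i$. Conditioning at the stopping time $J(t)$ and using Lemma 6.1(ii), the cost is at most $CH\|L\|_2$.
2. Conditionally on the first $j$ pairs, replace $V'(t')$ by $\sqrt{t'/\bar D}\,G'$. The cost is $E\Delta(t')$.
3. Replace $t'$ by $t_0$. Since $E|\sqrt{t'}-\sqrt{t_0}|\le H\sqrt{j/t_0}\le H$, the cost is at most $CH\|L\|_2$.
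4. Replace $S_j$ by $\sqrt j\,G_X$, using Theorem 5.1.

The resulting vector has the law of $\sqrt{t/\bar D}\,G_X$. Hence

$$\Delta(t)\le E\Delta(t')+C_p(t/\bar D)^{1/p}\|L\|_p+CH\|L\|_2. \tag{6.9}$$

Now $t'\le t-1$. Also $E\tau^2\le(j\bar D)^2+jH\bar D\le\frac34tj\bar D$. From $\min(t,\tau)\ge\tau-\tau^2/(4t)$ we get $E\min(t,\tau)\ge13t/64$, so that $Et'\le4t/5$. The asserted bound is increasing and concave in $t$. With large enough constants it therefore follows from (6.9) by induction on $t$ and Jensen's inequality. □

We turn to the dependent sequence and drop the index $n$. Write $\beta=\beta_n(\ell_n)$ and $\pi=\ell v$. By (2.1) and C2,

$$\pi\to0,\qquad \beta n/r\to0,\qquad k\beta\to0 .$$

Berbee's lemma [2] is used in the following form. Consider $R$ functions of the $\zeta_i$ on time intervals which lie within $n$ consecutive times and are separated by gaps of length at least $\ell$. Outside an event of probability $(R-1)\beta$, they coincide with independent variables which have the same marginal laws.

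In particular, let $Z_1,\dots,Z_R\ge0$ be identically distributed and determined by adjacent intervals of length at least $\ell$, within $n$ consecutive times. Treating even and odd indices separately and using Rosenthal's inequality, we obtain a variable $Z^*\ge0$ with

$$P\Big(Z^*\ne\sum Z_j\Big)\le R\beta,\qquad EZ^*=R\,EZ_1,\qquad E(Z^*)^q\le C_q\big(R\,EZ_1^q+(R\,EZ_1)^q\big). \tag{6.10}$$

The next lemma says that the sequence almost starts afresh after a long stretch without exceedances.

**Lemma 6.3.** *Let $A$ be the event that $K$ adjacent intervals of length $\ell$ contain no exceedance. Let $U$ and $V$ be functions of the $\zeta_i$ before and after these intervals, respectively, all within $n$ consecutive times. If $\pi\le1/8$ and $\beta\le2^{-K-1}$, then $P(A)\ge2^{-K}$. Moreover, under $P(\cdot\,|A)$ the law of $(U,V)$ is within total variation distance*

$$\varepsilon=4^K\big(2^{K+3}\beta+(2\pi)^{K/2}\big)$$

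*of the product of its marginals.*

**Proof.** Let $z_j$ be the probability that the first $j$ intervals contain no exceedance. Then $z_0=1$, $z_1\ge1-\pi$, and

$$z_j\ge z_{j-1}-\pi z_{j-2}-\beta,\qquad 2\le j\le K.$$

Induction gives $z_j\ge z_{j-1}/2$, and so $P(A)\ge2^{-K}$.

Take an independent copy of the sequence, with corresponding variable $V'$. Let $\chi_i$ indicate that interval $i$ contains an exceedance in at least one of the two copies. For $0\le\phi\le1$, the difference between the integrals of $\phi$ under the two laws in the lemma, multiplied by $P(A)^2$, equals

$$E\Big[(\phi(U,V)-\phi(U,V'))\prod_{i=1}^K(1-\chi_i)\Big]=\sum_{S\subset\{1,\dots,K\}}(-1)^{|S|}E\Big[(\phi(U,V)-\phi(U,V'))\prod_{i\in S}\chi_i\Big].$$

Suppose $S$ omits some index $i$. The integrand is then a function of four pieces: the parts of the two copies to the left and to the right of interval $i$. Their joint law is within $2\beta$ of the product of the four marginals. Under that product, exchanging the two right hand pieces preserves the law and reverses the sign of the integrand. So the term is at most $4\beta$ in absolute value.

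The one remaining term has $S=\{1,\dots,K\}$. It is bounded by $E\prod_{i\text{ odd}}\chi_i\le(2\pi)^{K/2}+K\beta$. Adding the bounds proves the lemma. □

Theorems 2.1 and 2.4 are both consequences of the following result. For a measurable function $h_n\ge0$ on $(0,\infty)$, put

$$\nu_i=h_n(\zeta_i)1_{\{\zeta_i>0\}}\delta_{\zeta_i},\qquad S=\sum_{i=1}^n\nu_i,\qquad N=\sum_{i=1}^r|\nu_i|_1 .$$

**Proposition 6.4.** *Suppose C2 holds and that, for some $p>2$,*

$$(n/r)\,E\psi(N)\le1,\qquad E|\nu_1|_1=O(vk^{-1/p}). \tag{6.11}$$

*Then there are bounded continuous centered Gaussian processes $G$ with $\|S-ES-G\|=O_P(1)$.*

**Proof.** Let $n$ be large. Put $\delta=1/(2p)$, $q=4p$, and

$$R=\Big\lceil\frac{k^\delta}{rv}\Big\rceil,\qquad M=\Big\lfloor\frac n{Rr}\Big\rfloor,\qquad K=\Big\lceil\frac{\log k}{\sqrt{\log(1/\pi)}}\Big\rceil,\qquad H=\lceil2^K\log^2k\rceil .$$

Then $M\sim k^{1-\delta}$, both $2^K$ and $H$ are $k^{o(1)}$, and $(2\pi)^{K/2}$ tends to zero faster than every power of $k$. Also $(K+1)\ell\le Rr$.

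Call the times $(j-1)Rr+1,\dots,jRr$ *stretch $j$*. Let $A_j$ be the event that the last $K\ell$ times of stretch $j$ contain no exceedance, and put $z=P(A_j)$. Lemma 6.3 gives $z\ge2^{-K}$, and Berbee's lemma gives

$$\varepsilon':=P(A_1^c\cap\dots\cap A_H^c)\le(1-z)^H+H\beta.$$

Hence, for every $c>0$,

$$\varepsilon+\varepsilon'\le k^{o(1)}\beta+O(k^{-c}),\qquad\text{and in particular}\qquad M(\varepsilon+\varepsilon')\to0. \tag{6.12}$$

*Step 1: Truncation.* Let $\mu_j$ be the sum of the $\nu_i$ over stretch $j$, and put

$$L_j=|\mu_j|_1,\qquad \bar\mu_j=\mu_j1_{\{L_j\le1\}},\qquad \bar L_j=|\bar\mu_j|_1.$$

We omit $j$ for a generic stretch, and claim that

$$EL\le Ck^{-\delta},\qquad M\,E\bar L^q\le C,\qquad M\,E(L1_{\{L>1\}})\le C. \tag{6.13}$$

The first bound follows from (6.11). A stretch consists of $R$ blocks of length $r$. Write $L=L'+L''$, where $L'$ sums the masses of those blocks whose mass is at most one. By (6.11), $M\,EL''\le1$.

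Let $L^*$ be the variable given by (6.10) for the sum $L'$. Since $q\ge p$ and $\delta q=2$,

$$M\,E(L^*)^q\le C(1+Mk^{-2})\le C.$$

Further, $MR\beta\le1$ and $\bar L^q\le\min((L')^q,1)$. This gives the second bound in (6.13).

For the third bound, note that

$$L1_{\{L>1\}}\le2L''+2L'1_{\{L'>1/2\}}. \tag{6.14}$$

The variables $L'$ and $L^*$ have the same mean, and the means of $L'1_{\{L'\le1/2\}}$ and $L^*1_{\{L^*\le1/2\}}$ differ by at most $R\beta$. Hence $E(L'1_{\{L'>1/2\}})\le2^qE(L^*)^q+R\beta$, which proves (6.13).

*Step 2: Cycles.* For $j\ge0$ define

$$D^{(j)}=H\wedge\min\{i\ge1:A_{j+i}\text{ occurs}\},\qquad X^{(j)}=\bar\mu_{j+1}+\dots+\bar\mu_{j+D^{(j)}} .$$

Let $Q$ be the conditional law of $(X^{(j)},D^{(j)})$ given $A_j$. It does not depend on $j$. Let $\mathcal F_j$ be generated by the $\zeta_i$ in stretches $1,\dots,j$, and let $d_j$ be the total variation distance between $Q$ and the conditional law of $(X^{(j)},D^{(j)})$ given $\mathcal F_j$. By Lemma 6.3,

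$$E(d_j1_{A_j})\le\varepsilon,\qquad 1\le j\le M-H.$$

Define stopping times $\tau_0=D^{(0)}$ and $\tau_i=\tau_{i-1}+D^{(\tau_{i-1})}$. *Cycle $i$* is the pair $(X^{(\tau_{i-1})},D^{(\tau_{i-1})})$, and it is $\mathcal F_{\tau_i}$-measurable. Conditionally on $\mathcal F_{\tau_{i-1}}$, couple it maximally to a pair $(X_i^*,D_i^*)$ with law $Q$, using a new independent uniform variable for each $i$. Each starred pair has law $Q$ given $\mathcal F_{\tau_{i-1}}$ and the earlier uniform variables, so the starred pairs are i.i.d.

Let $\Omega_0$ be the event that cycle $i$ equals $(X_i^*,D_i^*)$ for all $i$ with $\tau_{i-1}\le M-H$. If $j$ is one of the $\tau_i$ and $A_j$ fails, then $A_{j-H+1},\dots,A_j$ all fail. Summing over the possible starting points $j$ of a cycle therefore gives

$$P(\Omega_0^c)\le M(\varepsilon+\varepsilon')\to0. \tag{6.15}$$

*Step 3: Moments of a cycle.* Let $(X,D)$ have law $Q$, and put $\bar D=ED$. By stationarity, as in the proof of Kac's formula,

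$$z\,EX=\sum_{j=1}^HE\big(\bar\mu_j1_{A_0\cap A_1^c\cap\dots\cap A_{j-1}^c}\big)=E\big(\bar\mu_H1_{A_0\cup\dots\cup A_{H-1}}\big).$$

In the same way, $z\bar D=1-\varepsilon'$. Since $\bar L\le1$, the measure $\kappa=EX/\bar D$ satisfies

$$|\kappa-E\bar\mu_1|_1\le2\varepsilon',\qquad |\kappa|_1\le Ck^{-\delta}. \tag{6.16}$$

The index sets $(j,j+D^{(j)}]$ are disjoint for those $j$ for which $A_j$ occurs. Together with (6.10) this gives

$$\begin{aligned}Hz\,E|X|_1^q&=E\sum_{j=0}^{H-1}1_{A_j}|X^{(j)}|_1^q\le E(\bar L_1+\dots+\bar L_{2H})^q\\&\le C\big(H\,E\bar L^q+(H\,EL)^q+H^{q+1}\beta\big).\end{aligned}$$

Put $Y=X-D\kappa$, which is centered. We have $MH^q(k^{-2}+\beta)\to0$ and $1/\bar D\le2z$. So (6.13) and (6.16) yield

$$(M/\bar D)\,E|Y|_1^q\le C,\qquad H\log M\,\big\||Y|_1\big\|_2\le CH\log M\,(H/M)^{1/q}\to0. \tag{6.17}$$

*Step 4: Comparison with a renewal sum.* Put $t=M-2H$, define $J(t)$ from the $D_i^*$, and let

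$$V=\sum_{i\le J(t)}(X_i^*-D_i^*\kappa).$$

On $\Omega_0$, induction on $i$ shows that for $i\le J(t)$ we have $\tau_{i-1}<H+t=M-H$ and that cycle $i$ equals the starred pair. Thus, on $\Omega_0$,

$$V=\sum_{\tau_0<j\le\tau_{J(t)}}(\bar\mu_j-\kappa),\qquad\text{where }\tau_0\le H\text{ and }M-2H<\tau_{J(t)}\le M.$$

Let $\Lambda$ be the sum of $\sum_{j\le M}L_j1_{\{L_j>1\}}$ and the mass which $S$ receives from the first $H$ stretches and from the times after stretch $M-2H$. By (6.13), $E\Lambda\le C+C(3H+1)k^{-\delta}\le C$. By (6.16),

$$|S-ES-V|_1\le\Lambda+E\Lambda+2M\varepsilon'\quad\text{on }\Omega_0. \tag{6.18}$$

Hence $|S-ES-V|_1=O_P(1)$.

*Step 5: The Gaussian process.* Let $G=\sqrt{t/\bar D}\,G_Y$. Since $F$ is continuous, $ES$ and $E|Y|$ have no atoms, so $G$ is continuous on $[0,\infty]$. Choose $0=x_0<\dots<x_d=\infty$ such that each cell has $ES$-mass at most one, and such that the largest oscillation of $G$ on a cell has mean at most one.

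Apply Theorem 5.2, with exponent $q$, to the vectors of cell masses. By (6.17), it couples $V$ and $G$ so that $E\max_i|V(x_i)-G(x_i)|\le C$. Using conditional distributions, we realize this coupling, and then the whole path of $G$, on an extension of the probability space.

Finally, $S(x)$ and $ES(x)$ are monotone in $x$. So $\|S-ES-G\|$ exceeds the maximal error on the grid by at most one plus the largest oscillation of $G$ on a cell. The proposition follows. □

**Proof of Theorem 2.1.** The function $\psi(x)/x^2$ is nondecreasing. After multiplying $b$ by a constant we may therefore assume that $(n/r)E\psi(N_n/b)\le1$.

As $N_n$ is integer valued, $\psi(N_n/b)\ge N_n\psi(1/b)$. Hence $k\psi(1/b)\le1$, and so $b\ge k^{1/p}$ for large $n$. Thus (6.11) holds with $h_n=1/b$. For this choice $e_n=(b/\sqrt k)(S-ES)$, and Proposition 6.4 gives (2.2). □

**Proof of Theorem 2.2.** We keep $h_n=1/b$ and the notation above.

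(i) We show that $\Delta=S-ES-V$ satisfies $E|\Delta|_1^2\le C$. The masses $L_j$ and $|S|_1$ are at most $n$, and $n^2R\beta\le C/M$ by assumption. Using (6.10) with exponent 2 and (6.11), we get $E(L'')^2\le C/M$. Also

$$E\big((L')^21_{\{L'>1/2\}}\big)\le2^qE(L^*)^q+n^2R\beta\le C/M.$$

By (6.14), $E(L^21_{\{L>1\}})\le C/M$. A second use of (6.10) now shows that $\sum_{j\le M}L_j1_{\{L_j>1\}}$ is bounded in $L^2$. Moreover $\|L\|_2\le CM^{-1/q}$, so the remaining part of $\Lambda$ tends to zero in $L^2$. Hence $E\Lambda^2\le C$.

On $\Omega_0$ we use (6.18). On $\Omega_0^c$ we use $|S|_1\le M+\Lambda$ and $|V|_1\le2M$, together with $M^2P(\Omega_0^c)\to0$, which follows from (6.12) and (6.15). This proves that $E|\Delta|_1^2\le C$.

Let $(G_S,G_V)$ be jointly Gaussian with the covariance of $(S,V)$. By Lemma 6.1(i), $E\|G_S-G_V\|\le C$. Wald's identities give

$$\operatorname{Cov}V=EJ(t)\operatorname{Cov}Y,\qquad t\le\bar D\,EJ(t)\le t+H.$$

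So $G_V$ can be taken to be a constant multiple of the process $G$ of Step 5, and then $E\|G_V-G\|\le C\sqrt H\,\||Y|_1\|_2\to0$ by (6.17). Adjoining $G_S$ through its conditional law given $G_V$, we obtain $\|S-ES-G_S\|=O_P(1)$.

(ii) Let $m=\lfloor n/r\rfloor$. Write the sum of the $\nu_i$ over block $j$ as $\eta_j'+\eta_j''$, where $\eta_j''$ comes from the last $\ell$ times of the block. Outside an event of probability $m\beta\to0$, the $\eta_j'$ coincide with an i.i.d. sequence. Extend this sequence to i.i.d. copies of the pair $(\eta_1',\eta_1'')$, and let $\eta_j^*$ be the sum of the two components of the $j$-th copy.

The $\eta_j''$ also coincide with an i.i.d. sequence, with probability tending to one. Stationarity and positivity give $\lfloor r/\ell\rfloor E|\eta_1''|_1^2\le EN^2$. The incomplete last block has expected mass at most $rv/b$. By Lemma 6.1(ii), therefore,

$$\Big\|S-ES-\sum_{j\le m}(\eta_j^*-E\eta_j^*)\Big\|=O_P\Big(\big(m\tfrac\ell r\,EN^2\big)^{1/2}+rv/b\Big). \tag{6.19}$$

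Apply Theorem 5.1 to the $\eta_j^*$, discretizing as in Step 5. This approximates $S-ES$ by $\sqrt m\,G_{\eta_1^*}$, with error $O_P(1)$ in addition to (6.19). Replacing $\sqrt m$ by $\sqrt{n/r}$ costs at most $C\|N\|_2\le C$. Multiplication by $b/\sqrt k$ now gives the covariance $\rho_n$ and the stated error. □

**Proof of Theorem 2.4.** The case $x=0$ of the assumption is C1. Take $h_n=T_n^{-a}/b$, where $b=c'k^{1/p}$, and choose $x_l$ with $T_n(x_l)=2^{-l}$. Almost surely,

$$bN\le\sum_{l\ge0}2^{(l+1)a}N_n(x_l).$$

Since $a<1/p$, Minkowski's inequality gives $\|bN\|_p\le C(rv)^{1/p}$. Also $E|\nu_1|_1=v/((1-a)b)$. So (6.11) holds when $c'$ is large.

Define the linear map

$$\mathcal Af(x)=T_n(x)^af(x)+\int_x^\infty f\,d(T_n^a).$$

It satisfies $|\mathcal Af(x)|\le2T_n(x)^a\|f\|$, and integration by parts gives $e_n=(b/\sqrt k)\,\mathcal A(S-ES)$. Take $G_n=(b/\sqrt k)\,\mathcal AG$, with $G$ from Proposition 6.4. □

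**Proof of Corollary 2.5.** (i) For $p>2$ we have $EN_n^p\le r^{p-2}EN_n^2$. Hence B holds with $b=k^{\nu+1/p}$. Take $p>1/\epsilon$.

(ii) Suppose (2.3) holds, and use $\psi$ with $p=3$. For $\theta,\epsilon>0$,

$$\frac nr\,E\psi\Big(\frac{N_n}{\theta\sqrt k}\Big)\le\frac1{\theta^2rv}\Big(\frac\epsilon\theta\,EN_n^2+E\big(N_n^21_{\{N_n>\epsilon\sqrt k\}}\big)\Big).$$

The left hand side therefore tends to zero for each fixed $\theta$. So B holds with some $b=o(\sqrt k)$, and Theorem 2.2(ii) applies.

For the converse, note that the proof of (6.19) does not use B. With $b=\sqrt k$ it shows that

$$e_n(0)=k^{-1/2}\sum_{j\le m}(N_j^*-rv)+o_P(1),$$

where the $N_j^*$ are independent copies of $N_n$. Pass to any subsequence along which the bounded numbers $\rho_n(0,0)$ converge, say to $s^2$. The normalized sum then converges in law to $N(0,s^2)$, and its variance tends to $s^2$. Feller's theorem gives the Lindeberg condition for $N_n-rv$; if $s=0$ this condition is trivial. Since $rv=O(1)$, (2.3) follows. □

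**Proof of Theorem 3.1.** When $\hat x_n\ge0$ and $\hat k_n\ge1$, the identity $T_n^*(x)T_n(\hat x_n)=T_n(\hat x_n+x)$ gives

$$\hat k_n\big(\hat T_n(x)-T_n^*(x)\big)=\sqrt{k_n}\,\big(e_n(\hat x_n+x)-T_n^*(x)e_n(\hat x_n)\big).$$

Divide by $\sqrt{\hat k_n}$, and use (2.2) and $T_n^*\le1$. □

## 7. Epilogue: Open questions

When clusters are bounded, our results give the error $k_n^{\epsilon-1/2}$ for each $\epsilon>0$. We do not know whether the rate $\log k_n/\sqrt{k_n}$ of the independent case then holds in general. It is also open whether (1.1) survives if C2 is replaced by a strong mixing condition. Lemma 6.3 and the coupling of the cycles both use closeness in total variation, so a different argument would be needed.

## Appendix. An example where the rate is attained

We prove Theorem 2.3. Fix $p>2$, and let $(U_j,D_j)$, $j\in\mathbb Z$, be i.i.d. copies of a pair $(U,D)$ with $U$ uniform on $(0,1)$. Given $U=u$, let $D=\lceil u^{-1/p}\rceil$ with probability $u$, and let $D=1$ otherwise. Then

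$$E(D^p\,|\,U)\le1+2^p,\qquad P(D>y)\le y^{-2p}\quad\text{for integers }y\ge1 .$$

*Run $j$* is the set $\{j,\dots,j+D_j-1\}$. Its *value* is $U_j$, and it is *long* if $D_j>1$. Let $\eta_i$ be the smallest value of a run which contains $i$, and put $\xi_i=1/\eta_i$. Take

$$s=n^{-1/2},\qquad u_n=\sigma_n=1/s,\qquad r=\lceil n^{1/3}\rceil,\qquad \ell=\lceil n^{1/4}\rceil .$$

*The marginal distribution.* It is continuous, and as $y\to0$,

$$y\le P(\eta_0<y)\le E(D;U<y)=y+o(y).$$

Thus $v\sim s$, $k\sim\sqrt n$, and $T_n(x)\to1/(1+x)$, which is a Generalized Pareto tail. Condition (2.1) holds.

*Mixing.* The variables $\eta_i$, $i\le0$, depend only on runs which start at times $j\le0$. The variables $\eta_i$, $i>\ell$, can be computed from the other runs, unless one of these early runs extends beyond $\ell$. That event has probability at most $\sum_{y>\ell}P(D>y)=O(\ell^{-3})$. Hence $\beta_n(\ell)n/r=O(n^{-1/12})$, and C2 holds.

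*Cluster moments.* For an interval $I\subset(0,s)$, let $N(I)$ be the number of $i\in[1,r]$ with $\eta_i\in I$. Let $O_j$ be the number of points of run $j$ in $[1,r]$. Then $N(I)\le\sum_jO_j1_{\{U_j\in I\}}$, which is a sum of independent terms. For $1\le a\le p$,

$$\sum_jE(O_j^a;U_j\in I)\le r\,E(D^a;U\in I)\le Cr|I|.$$

Rosenthal's inequality gives $EN(I)^p\le Cr|I|$.

On the other hand, $\eta_0\in I$ if $U_0\in I$ and no other run with value below $s$ contains $0$. So $EN(I)\ge r|I|/2$ for large $n$, and

$$P(N(I)\ne0)\ge\frac{(EN(I))^2}{EN(I)^2}\ge cr|I|.$$

Thus $E(N(I)^p\,|\,N(I)\ne0)\le C$ uniformly in $I$. This is the cluster condition of [21], and it implies C1.

*Covariances.* The count $N_n(x)$ differs from the binomial count $\#\{1\le i\le r:U_i<s/(1+x)\}$ by at most $\sum_jO_j1_{\{U_j<s,\,D_j>1\}}$. The second moment of this sum is $O(rs^{2-2/p})=o(rs)$. Since $rs\to0$, it follows that $\rho_n(x,y)\to1/(1+x\vee y)$. All the assumptions of [21, Theorem 2.1] are now verified.

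*The lower bound.* Divide $(0,s)$ into $\lceil\sqrt n\rceil$ equal intervals $I_i$. Let $\Delta_i$ be the number of $t\in[1,n]$ with $\eta_t\in I_i$, minus its mean. The means are bounded, so $E|\Delta_i|\le C$. Each $\Delta_i$ is an increment of $\sqrt k\,e_n$, with the convention $e_n(\infty)=0$.

The expected number of long runs which have value below $s$ and meet $[1,n]$ is $ns^2/2+o(1)=1/2+o(1)$. If there is no such run, the counts equal the corresponding counts for $U_1,\dots,U_n$, which are binomial with mean at most one. Hence, for large $n$,

$$P\big(\max_i\Delta_i\le\log^2n\big)\ge1/3. \tag{A.1}$$

With probability tending to $1-e^{-3/16}>1/6$, some long run with value in $(s/2,s)$ starts in $[1,n/2]$. Its length lies between $s^{-1/p}$ and $Cs^{-1/p}$. The expected number of pairs formed by such a run and another run which meets it and has value below $s$ is $O(s^{1-1/p})$, which tends to zero. If the run meets no such other run, its value is taken by at least $s^{-1/p}\sim k^{1/p}$ of the $\eta_t$. Hence, for large $n$,

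$$P\big(\max_i\Delta_i\ge k^{1/p}/2\big)\ge1/6. \tag{A.2}$$

Now suppose that Gaussian processes $G_n$ approximate $e_n$ with uniform error $o_P(k^{1/p-1/2})$. Let $\Delta_i'$ be the corresponding increments of $\sqrt k\,G_n$, with $G_n(\infty)=0$. Then $\max_i|\Delta_i-\Delta_i'|=o_P(k^{1/p})$, and so

$$\max_iP(|\Delta_i'|>\epsilon k^{1/p})\to0\quad\text{for each }\epsilon>0.$$

Since the $\Delta_i'$ are normal, this forces $\max_i\operatorname{Var}\Delta_i'=o(k^{2/p})$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\max_i\Delta_i')\le\max_i\operatorname{Var}\Delta_i'$. Therefore $\max_i\Delta_i'$, and with it $\max_i\Delta_i$, lies within $o_P(k^{1/p})$ of a deterministic sequence. This contradicts (A.1) and (A.2). □
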